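\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{applem}{Lemma}[section]

\newcommand{\mask}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}

\title{Self-Correction Without Revision:\\ Flexible Length Masked Diffusion on Gluable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible Masked Diffusion Models (FlexMDMs) write a sequence by inserting masks and filling them in, and they never change a token afterwards. Mistakes made in parallel decoding are therefore commonly regarded as permanent. We prove that on \emph{gluable} sources FlexMDM repairs its mistakes by further insertions, with no change to its training target. These are stationary sources in which any two passages can be joined by a bounded number of tokens, with probabilities that multiply up to a constant factor. They include every stationary irreducible hidden Markov model, and also sources with undecidable languages. For such a source, stopped at a geometric length of mean $n$, vanilla $\tau$-leaping returns a valid sequence with high probability in $O(\log^2 n)$ steps, on a time grid whose last steps are taken at $t=1$. The guarantee tolerates token errors and locally misplaced insertions at a constant rate, if that rate is small at every state. For hidden Markov models the output can also be made to lie within edit distance $\varepsilon n$ of a true sample with probability $1-\varepsilon$. In contrast, vanilla masked diffusion needs $\Omega(n)$ steps on a three-state Markov chain. Moreover, if the source forbids any word, any constant rate of uniform token noise defeats every write-once sampler with fixed positions, whatever its decoding order.
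\end{abstract}

\section{Introduction}
Masked Diffusion Models (MDMs) \citep{sahoo2024,shi2024} gain speed by filling many positions in one step. Tokens drawn in the same step may contradict each other, and one contradiction spoils a plan or a program. \citet{feng2025} made this precise: on some hidden Markov model (HMM), an MDM with the standard sampler needs a number of steps linear in the length before its output is likely to be valid. Their positive result on validity also asks for a network error inversely proportional to the length.

FlexMDM \citep{kim2025} lets the sequence grow by insertion, and in its authors' maze experiment it produces valid paths far more often than an MDM. Their any-order theorem, however, concerns exact rates in continuous time, and their KL bound concerns the total error over a sequence. Neither describes what the sampler does \emph{after} a mistake. Since FlexMDM cannot erase, later work treats such mistakes as irreversible and adds deletion and substitution to undo them \citep{maram2026}. This raises a basic question: \emph{Can a model that only adds tokens recover from its own errors?}

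We show that it can. Two incompatible tokens can be reconciled by writing something between them, and the quantities that FlexMDM already learns say where and what to write. Our results concern stationary \emph{gluable} sources (Definition~\ref{def:glue}), stopped at a geometric length of mean $n$. Constants depend on the source but not on $n$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Validity in few steps.} On a suitable time grid, which ends with repeated steps at $t=1$, vanilla FlexMDM inference outputs a valid sequence with high probability in $O(\log^2 n)$ network calls. It may start from any draft of length at most $n$ (Theorem~\ref{thm:valid}).
\item \textbf{An error threshold.} The same holds if, at every state, the network draws wrong tokens and locally misplaces insertions at a rate below a constant $\eta_0>0$ (Definition~\ref{def:acc}). The sampler may thus make a number of mistakes proportional to the length.
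\item \textbf{Fidelity.} For stationary irreducible HMMs, with constants that also depend on $\varepsilon$, the output generated from the empty string is within edit distance $\varepsilon n$ of a true sample with probability $1-\varepsilon$ (Theorem~\ref{thm:fidelity}).
\item \textbf{A separation from fixed positions.} Vanilla MDM inference needs $\Omega(n)$ steps on one of these sources. On every source with a forbidden word, write-once samplers with fixed positions have no positive error threshold, for any order and any number of steps (Theorem~\ref{thm:mdm}).
\end{itemize}

The main difficulty is that repairs are themselves made in parallel. A damaged sequence may have many shortest repairs that disagree over long distances, and a step that mixes them creates new damage. We control this with \emph{walls}, short valid words across which the shortest repairs decouple. The sampler builds walls by chance as the sequence grows, and we prove that one mistake destroys at most three of them.

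\textbf{Roadmap.} Section~\ref{sec:pre} recalls FlexMDM and defines gluable sources. Section~\ref{sec:sampler} specifies the sampler and the error model, and Section~\ref{sec:guarantees} states its guarantees. Section~\ref{sec:mdm} treats fixed positions. All proofs are in the appendices.

\textbf{Closest work.} \citet{maram2026} correct FlexMDM by training it to delete and substitute. \citet{jiang2025} and \citet{zhang2026} prove that revision speeds up sampling when the predictor may be designed freely. We keep the FlexMDM posterior and allow no revision. Appendix~\ref{app:related} compares these works with ours and credits the tools that we borrow.

\section{Preliminaries: Flexible Length Masked Diffusion and Gluable Sources}\label{sec:pre}

\textbf{States and completions.} Let $p$ be a distribution on words over a finite alphabet $\Sigma$. The words in its support $\Lang$ are called \emph{valid}. A \emph{state} $x$ is a word over $\Sigma\cup\{\mask\}$. It has tokens $x^1,\dots,x^{|x|}$ and gaps $0,\dots,|x|$, where gap $0$ is at the front and gap $i$ follows $x^i$. A \emph{completion} of $x$ writes a possibly empty word in each gap and a letter on each mask, so that the resulting word $y$ is valid. Different ways of obtaining the same $y$ count as different completions.

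\textbf{FlexMDM.} We use the linear schedules $\alpha_t=\beta_t=t$. \citet{kim2025} show that the posterior at time $t<1$ gives a completion a probability proportional to $p(y)(1-t)^{|y|-|x|}$, and that their loss is minimized by two of its marginals. The \emph{unmasking posterior} $f[i]$ is the law of the letter written on mask $i$. The \emph{insertion expectation} $g[i]$ is the mean number of letters written in gap $i$.

\textbf{Vanilla inference.} A \emph{step of size $r$} calls the network once, obtaining distributions $\hat f[i]$ and numbers $\hat g[i]\ge0$. It draws $\mathrm{Poi}(r\hat g[i])$ proposals at each gap $i$, and $\mathrm{Poi}(r\hat f[i,v])$ proposals for each mask $i$ and letter $v$, all independently. Each gap receives one new mask per proposal. A mask with exactly one proposal in total takes the proposed letter. This is the $\tau$-leaping step of \citet{kim2025}; moving from time $t$ to $t'$ corresponds to $r=(t'-t)/(1-t)$.

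\subsection{Gluable sources}
A \emph{source} $\mu$ is a stationary process on $\Sigma$ in which every letter has positive probability. We write $\mu(u)$ for the probability of reading the word $u$ at a given place.

\begin{definition}[Gluable source]\label{def:glue}
A source is \emph{gluable} if there are an integer $D\ge1$ and a number $K\ge1$ such that, for all words $u,u'$,
\begin{equation}\label{eq:glue}
\mu(uu')\le K\mu(u)\mu(u'),\qquad \max_{|z|\le D}\mu(uzu')\ge K^{-1}\mu(u)\mu(u').
\end{equation}
\end{definition}
Every stationary HMM with an irreducible transition matrix is gluable, even if it is periodic. This covers irreducible $k$-gram models and the random walk on any finite connected maze. There are also gluable sources whose set of valid words is undecidable (Lemma~\ref{lem:examples}).

\textbf{Target distribution.} We stop the source after an independent geometric number of letters with mean $n$:
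\[
p_n(y)=\frac1{n+1}\Big(\frac n{n+1}\Big)^{|y|}\mu(y),\qquad \Lang=\{y:\mu(y)>0\}.
\]
It is convenient to replace time by $\zeta=(1-t)\,n/(n+1)$. The posterior weight of a completion is then $\mu(y)\zeta^{|y|-|x|}$, and we write $f(x,\zeta)$ and $g(x,\zeta)$ for the two marginals.

\section{Self-Correction by Insertion: Sampler}\label{sec:sampler}

\textbf{The posterior at $t=1$.} By gluing, every state has a completion. Let $d(x)$ be the least number of letters that a completion adds. As $\zeta\to0$, the posterior concentrates on the \emph{shortest} completions, with weights proportional to $\mu(y)$. We define $f(x,0)$ and $g(x,0)$ by this limit. It agrees with the $t=1$ posterior of \citet{kim2025} when $d(x)=0$, and in general $\sum_i g(x,0)[i]=d(x)$. At the end of generation, the insertion expectation is therefore an error detector.

For example, take the random walk on a triangle $\{\mathtt a,\mathtt b,\mathtt c\}$, for which a word is valid when neighboring letters differ. Filling both masks of $\mathtt a\,\mask\,\mask\,\mathtt a$ at once may give $\mathtt{abba}$. An MDM has now failed. FlexMDM has $g=1$ in the middle gap, and can continue to $\mathtt{ababa}$ or $\mathtt{abcba}$.

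\textbf{Design of the time grid.} Algorithm~\ref{alg:main} consists of vanilla steps in two stages. The \emph{growth stage} is ordinary inference on a grid that is nearly uniform in $\log(\zeta/(1-\zeta))$. It takes $T_1\le 1+2\delta^{-1}\log(n/\zeta_*)$ steps (Lemma~\ref{lem:grid}). The \emph{repair stage} keeps stepping with the network's time input held at $t=1$.

\begin{algorithm}[t]
\caption{FlexMDM inference with a repair stage}\label{alg:main}
\begin{algorithmic}[1]
\Require network $(\hat f,\hat g)$, initial state $X_0$, parameters $\delta\le\frac12$, $\zeta_*\le\frac1{10}$ and $T_2$
\State $k\gets0$, \ $\zeta_0\gets n/(n+1)$
\While{$\zeta_k>\zeta_*$} \Comment{growth stage, $T_1$ steps}
\State obtain $X_{k+1}$ by a step of size $r_k=\delta(1-\zeta_k)$, calling the network at $(X_k,\zeta_k)$
\State $\zeta_{k+1}\gets(1-r_k)\zeta_k$, \ $k\gets k+1$
\EndWhile
\State take $T_2$ steps of size $\delta$, calling the network with $\zeta=0$ \Comment{repair stage}
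\State \Return the current state
\end{algorithmic}
\end{algorithm}

\textbf{Network errors.} We allow both heads of the network to err.
\begin{definition}[$\eta$-accurate network]\label{def:acc}
A network is \emph{$\eta$-accurate} if, at every state and every $\zeta$ used by the sampler,
\[
\TV\big(\hat f[i],f[i]\big)\le\eta\ \text{ at each mask},\qquad
\big|\hat g[i]-g[i]\big|\le\eta\min\Big\{1,\sum_{|j-i|\le D}g[j]\Big\}\ \text{ at each gap}.
\]
\end{definition}
Thus any token may be wrong with probability $\eta$, and insertion mass may leak into nearby gaps where nothing belongs. The radius $D$ can be any large constant, since \eqref{eq:glue} survives increasing $D$. The insertion head must be silent far from every gap that needs an insertion. In particular, the repair stage leaves a valid word alone.

\textbf{Remark.} The exact $f$ and $g$ are continuous at $\zeta=0$. For the exact network, the finitely many repair steps can therefore use times slightly below $1$, at an arbitrarily small cost in total variation.

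\section{Self-Correction by Insertion: Guarantees}\label{sec:guarantees}
Throughout, constants may depend on the source and on its parameters $D$ and $K$.

\begin{theorem}[Validity]\label{thm:valid}
Let $\mu$ be gluable and let $\zeta_*\in(0,\frac1{10}]$. There is $\eta_0>0$, and for every $a\ge1$ there are $\delta_0,C_0>0$, such that the following holds for all $n\ge2$. Run Algorithm~\ref{alg:main} with an $\eta_0$-accurate network, from any state of length at most $n$, with
\[
\delta\le\delta_0/\log n,\qquad T_2\ge C_0\,\delta^{-1}\log n .
\]
Then the output is a valid word with probability at least $1-n^{-a}$. In particular, $O(\log^2n)$ network calls suffice.
\end{theorem}
The letters of the initial state remain in the output as a subsequence. If the source is the walk on a maze and the initial state lists subgoals, the output is a legal path that visits them in order.

\textbf{Challenge.} An \emph{operation} inserts one mask or fills one mask. The least number of operations that makes $x$ valid is the \emph{work}
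\[
w(x)=2d(x)+\#\{\text{masks of }x\}.
\]
An operation drawn from the exact posterior at $t=1$ lowers the work by one, and any operation raises it by at most $4D+1$. If operations came one at a time, the work would drift to zero for small $\eta$. A parallel step, however, performs about $\delta w(x)$ operations. They may come from incompatible shortest completions, so the number of harmful ones is not bounded by the error rate of the network.

\textbf{Walls.} Appendix~\ref{app:walls} constructs a valid word $\omega$ each of whose occurrences contains a wall. Shortest completions are chosen independently on the two sides of a wall, so operations conflict only if no wall separates them. Call $x$ \emph{$(B,H)$-fenced} if $|x|+2\le e^H$ and $x$ has a family of disjoint occurrences of $\omega$ such that every factor of $x$ containing $j$ of them has length at most $B(j+H)$. Theorem~\ref{thm:valid} follows from the next two propositions.

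\begin{proposition}[Parallel repair]\label{prop:repair}
Let $\mu$ be gluable and $B\ge1$. There is $c>0$, depending only on $B$ and $D$, with the following property. Let $x$ be $(B,H)$-fenced with $H\ge1$, and let $\eta\le c$ and $\delta\le c/H$. Run $T\ge4\delta^{-1}(2H+\log(2D+1))$ repair steps from $x$ with an $\eta$-accurate network. There is an event $\mathcal E$ of probability at least $1-2e^{-H}$ on which the final state is valid, and the number $N$ of operations performed satisfies $\E[N\one_{\mathcal E}]\le4w(x)$.
\end{proposition}

\begin{proposition}[Growth builds a fence]\label{prop:fence}
Let $\mu$ be gluable and $\zeta_*\in(0,\frac1{10}]$. There are $B\ge1$ and $c>0$, and for every $a\ge1$ there is $C_1$, with the following property. If $n\ge2$, $|X_0|\le n$, $\delta\le c$ and the network is $c$-accurate, then $X_{T_1}$ is $(B,C_1\log n)$-fenced with probability at least $1-n^{-a}/2$.
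\end{proposition}

\textbf{Fidelity.} Validity alone could be achieved by returning one fixed word. For HMMs we show that the same run also follows the target distribution. Let $\ed$ denote the edit distance.

\begin{theorem}[Fidelity]\label{thm:fidelity}
Let $\mu$ be a stationary HMM with an irreducible transition matrix, and let $\varepsilon\in(0,1)$ and $a\ge1$. The constants $\zeta_*,\eta_0,\delta_0,C_0$ in Theorem~\ref{thm:valid} can be chosen, independently of $n$, so that the following also holds. If the initial state is empty, the output $\hat Y$ can be coupled with $Y\sim p_n$ so that
\[
\P\big(\ed(\hat Y,Y)>\varepsilon n\big)\le\varepsilon .
\]
\end{theorem}
On the event $\ed(\hat Y,Y)\le\varepsilon n$, the two lengths agree up to $\varepsilon n$, and the counts of any $k$-gram agree up to $k\varepsilon n$.

\textbf{Remark.} The number of steps is optimal for vanilla inference up to one logarithm. For any network and step size, a mask survives a step with probability $1-re^{-r}\ge1-1/e$, independently of the other masks. If $T$ steps create $n/2$ tokens, then some step inserts at least $n/(2T)$ masks. The probability that this happens and that all of them are filled is at most $T\exp(-\frac n{2T}(1-1/e)^T)$, which tends to zero for $T\le\log n$.

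\section{Comparison with Fixed Positions}\label{sec:mdm}
A \emph{fixed-position sampler} is given a length $L$ and starts from $L$ masks. It repeatedly selects some masks, by any rule that depends on the past and on the network's predictions, and fills them with independent draws from those predictions. Filled positions never change. This covers autoregressive models and MDMs with adaptive orders. The sampler is \emph{vanilla with $T$ steps} if the steps at which positions are filled are i.i.d.\ on $\{1,\dots,T\}$, with any distribution. Here $f$ denotes the conditional marginal under $\mu$, defined arbitrarily on inconsistent states.

\begin{theorem}[Fixed positions do not self-correct]\label{thm:mdm}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Suppose that some word of length $k$ is invalid, and let the network be $(1-\eta)f+\eta\,\mathrm{Unif}(\Sigma)$. Every fixed-position sampler outputs a valid word with probability at most $\exp(-(\eta/|\Sigma|)^k\lfloor L/k\rfloor)$.
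\item For the random walk on a triangle and the exact network, every vanilla sampler with $T$ steps outputs a valid word with probability at most $\exp(-\lfloor L/2\rfloor/(81T))$.
\end{enumerate}
If $L$ has the length distribution of $p_n$, these probabilities are $O(1/n)$ for fixed $\eta>0$, and $O(T/n)$, respectively.
\end{theorem}
Part (ii) is a version of the bound of \citet{feng2025} for our target. It depends on the vanilla order, since an exact MDM can sample a Markov chain in logarithmically many steps by bisection \citep{wen2026}. Part (i) holds for all orders.

\section{Conclusion}
On gluable sources, the FlexMDM posterior is already a corrector. It yields valid sequences in polylogarithmically many steps and below a constant error threshold, without erasing anything.

The result has limits. A wrong token is kept and given a valid context, which cannot help when only one answer is valid. Gluing excludes unbounded nesting, and we prove fidelity only for HMMs. Our constants are very large, and we assume accuracy at every state rather than deriving it from a small training loss. Parallel repair for context-free languages, and a guarantee in terms of the loss, remain open.

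\appendix

\section{Related Works}\label{app:related}

\paragraph{Insertion models.} Generation by insertion was studied by \citet{stern2019}. Its continuous-time forms include FlexMDM \citep{kim2025}, Edit Flows \citep{havasi2025}, and the processes of \citet{ding2026} and \citet{patel2026}. \citet{arnon2026} prove a computational advantage of insertion over left-to-right generation. That result concerns which distributions can be sampled efficiently, rather than recovery from errors.

\paragraph{Parallel decoding.} \citet{feng2025} introduced the sequence error rate, which is the probability of an invalid output, and proved the linear lower bound discussed above. They too assume a network error bound that is uniform over states. Dependence errors can be avoided by planning the order \citep{wen2026} or by verifying speculative draws \citep{anari2025}. Our sampler does neither: it commits errors and absorbs them later.

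\paragraph{Correction by revision.} Remasking \citep{wang2025}, learned corrections \citep{schiff2026}, and deletion and substitution for FlexMDM \citep{maram2026} all change tokens that were already written. \citet{jiang2025} and \citet{zhang2026} separate models with and without revision when each step is a constant-depth circuit designed for the task. Our predictor is the minimizer of the usual FlexMDM loss, or a perturbation of it. Our theorems are consistent with the gains reported by \citet{maram2026}, since tasks with few valid answers are not gluable.

\paragraph{Gluing and repair.} Conditions of the form \eqref{eq:glue} come from thermodynamic formalism \citep{fenglau2002,cuneo2019}. Lemma~\ref{lem:sync} is the argument of \citet{bertrand1988}. \citet{benedikt2011} study the edit cost of repairing words into regular languages. Parallel local repair appears in \citet{moser2010} and in self-stabilizing cellular automata \citep{fates2022}, where symbols are overwritten. The idea of an error threshold goes back to \citet{vonneumann1956}. Appendix~\ref{app:fidelity} uses the classical Doeblin coupling.

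\section{Notation}
We write $\emptyset$ for the empty word, $x\triangleleft_i\mask$ for $x$ with a mask inserted in gap $i$, and $x[i\gets v]$ for $x$ with mask $i$ replaced by $v$. A \emph{factor} is a contiguous subword. An \emph{occurrence} of a word in a state is a factor equal to it, and its \emph{interior} consists of the gaps between its letters. Factors of valid words are valid. To \emph{glue} valid words is to join them into one valid word, adding at most $D$ letters between consecutive ones; \eqref{eq:glue} makes this possible. Logarithms are natural.

\section{Gluable Sources: Propositions for Sections~\ref{sec:pre} and~\ref{sec:sampler}}\label{app:glue}
An HMM is given by nonnegative $S\times S$ matrices $M_v$, $v\in\Sigma$, whose sum $M$ is stochastic. We assume that $M$ is irreducible with stationary distribution $\pi$, and we put $\mu(u)=\pi M_u\one$, where $M_u=M_{u^1}\cdots M_{u^{|u|}}$.

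\begin{applem}[Examples]\label{lem:examples}
Every such HMM is gluable. Some gluable source has an undecidable set of valid words.
\end{applem}
\begin{proof}
We have $\mu(uu')\le\mu(u)\max_s(M_{u'}\one)(s)\le\mu(u)\mu(u')/\min_s\pi(s)$. All entries of $\sum_{j\le S}M^j$ are at least some $c>0$, so $\sum_{|z|\le S}\mu(uzu')\ge c\,\mu(u)\mu(u')$. The sum has a bounded number of terms, which gives \eqref{eq:glue}.

Next let $\mathcal S$ be an undecidable set of nonnegative integers that contains all the even ones. Take the stationary renewal process on $\{0,1\}$ in which the number of zeros between consecutive ones is $k\in\mathcal S$ with probability $b\,2^{-k}$, where $b$ normalizes. The tails of this law are within a constant factor of $2^{-k}$. Hence a valid word with $j$ ones and $k$ zeros has probability within a constant factor of $b^j2^{-k}$. Two valid words can be joined by one of $1,01,10,010$, chosen to make both adjacent runs of zeros even. So \eqref{eq:glue} holds, and $10^k1$ is valid exactly when $k\in\mathcal S$.
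\end{proof}

\begin{applem}[Bounds on the rates]\label{lem:rates}
Let $\mu$ be gluable, $\zeta\in(0,1)$ and $\Lambda=(D+1)K\zeta^{-D}$. At every state,
\[
\Lambda^{-3}\frac{\zeta}{1-\zeta}\le g[i]\le\Lambda^3\frac{\zeta}{1-\zeta},\qquad f[i,v]\ge\Lambda^{-4}\mu(v).
\]
\end{applem}
\begin{proof}
Put $P(x)=(1-\zeta)^{|x|+1}\sum\mu(y)\zeta^{|y|-|x|}$, summing over the completions of $x$. A completion of $x\triangleleft_i\mask$ is a completion of $x$ together with a choice of one letter in gap $i$. Therefore
\[
g[i]=\frac\zeta{1-\zeta}\cdot\frac{P(x\triangleleft_i\mask)}{P(x)},\qquad f[i,v]=\frac{P(x[i\gets v])}{P(x)}.
\]
For $x\ne\emptyset$, stationarity lets us sum out the two outer gaps. This gives $P(x)=(1-\zeta)^{|x|-1}\sum^\circ\mu(y)\zeta^{|y|-|x|}$, where $\sum^\circ$ runs over completions with empty outer gaps. In particular $P(\emptyset)=P(\mask)=1$ and $P(v)=\mu(v)$. It now suffices to show that $P(xx')$ is within a factor $\Lambda$ of $P(x)P(x')$ for nonempty $x,x'$.

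Expand all three quantities by $\sum^\circ$. The term of $P(xx')$ indexed by completions $y,y'$ is the corresponding term of $P(x)P(x')$ multiplied by $(1-\zeta)\sum_j\zeta^jb_j$, where
\[
b_j=\sum_{|z|=j}\frac{\mu(yzy')}{\mu(y)\mu(y')}.
\]
Apply \eqref{eq:glue} to the pairs $(yz,y')$ and sum over $|z|=j$. This yields $b_j\le K$ and $b_j+\dots+b_{j+D}\ge1/K$. The multiplier is therefore at most $K$. It is at least $1/\Lambda$, because
\[
(D+1)\sum_j\zeta^jb_j\ge\sum_j\zeta^{j+D}(b_j+\dots+b_{j+D})\ge\frac{\zeta^D}{K(1-\zeta)}.\qedhere
\]
\end{proof}

\begin{applem}[The time grid]\label{lem:grid}
Let $T_0=\lceil1/\delta\rceil$. Then $T_0<T_1\le1+2\delta^{-1}\log(n/\zeta_*)$ and $\zeta_{T_1}\ge\zeta_*/2$. The last $T_0$ growth steps have $\zeta_*<\zeta_k<\frac12$.
\end{applem}
\begin{proof}
The odds $\zeta_k/(1-\zeta_k)$ start at $n$. Each step multiplies them by $1-\delta/(1+\delta\zeta_k)\in[1-\delta,1-\delta/2]$, which gives the upper bound on $T_1$. The final odds are at most $1/9$, and $(1-\delta)^{-T_0}\le8$. So the odds are below $1$ at every index within $T_0$ of the end, and index $0$ is not among these. Finally $r_k\le\frac12$ gives $\zeta_{T_1}\ge\zeta_*/2$.
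\end{proof}

\section{Walls and Parallel Repair: Proof of Theorem~\ref{thm:valid}}\label{app:walls}

\subsection{Proof preliminaries}
An operation on $x$ is \emph{tight} if some shortest completion agrees with it. For an insertion, this means that the completion writes at least one letter in that gap. For an unmasking, it means that the completion writes that letter on that mask. The rates $g(x,0)$ and $f(x,0)$ vanish on operations that are not tight. Put $R=4D+1$.

\begin{applem}[Effect of one operation]\label{lem:work}
Let one operation turn $x$ into $x'$. Then $w(x')\le w(x)+R$. If the operation is tight, then $w(x')=w(x)-1$, and every shortest completion of $x'$ induces a shortest completion of $x$.
\end{applem}
\begin{proof}
Let $\ell(x)=|x|+d(x)$. For both kinds of operation, $w(x')=w(x)-1+2(\ell(x')-\ell(x))$. A completion of $x'$ induces a completion of $x$ with the same word, so $\ell(x')\ge\ell(x)$, with equality if the operation is tight. In general, cut a shortest completion of $x$ at the place of the operation, discarding the letter on the mask in the case of an unmasking. Glue the left part, the required letter (any letter for an insertion), and the right part. This shows $\ell(x')\le\ell(x)+2D+1$.
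\end{proof}

A nonempty valid word $\sigma$ is \emph{synchronizing} if $u\sigma u'$ is valid whenever $u\sigma$ and $\sigma u'$ are. A valid word with a synchronizing factor is itself synchronizing.

\begin{applem}[\citealp{bertrand1988}]\label{lem:sync}
A synchronizing word exists.
\end{applem}
\begin{proof}
For nonempty valid $y,y'$, the set $Z(y,y')=\{z:|z|\le D,\ yzy'\in\Lang\}$ is finite and nonempty. Choose $y,y'$ that minimize its size, take $z$ in it, and put $\sigma=yzy'$. If $u\sigma$ and $\sigma u'$ are valid, then so are $uy$ and $y'u'$. Also $Z(uy,y'u')\subseteq Z(y,y')$. By minimality the two sets are equal, so $u\sigma u'$ is valid.
\end{proof}

A completion \emph{respects} an occurrence if it writes nothing in its interior. An occurrence is \emph{rigid} if every shortest completion respects it.

\begin{applem}[Padding]\label{lem:pad}
For every synchronizing word $\sigma$ there is a valid word $\sigma^+$ with a marked occurrence of $\sigma$, having at least $2D+1$ letters on each side, such that the following holds. Wherever $\sigma^+$ occurs in a state, its marked occurrence of $\sigma$ is rigid.
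\end{applem}
\begin{proof}
Glue $4D+3$ copies of $\sigma$ and mark the middle one. Let a state contain $\sigma^+$. Write a shortest completion as $y_1y_2y_3$, where $y_2$ runs from the first to the last letter of this occurrence. Gluing $y_1,\sigma^+,y_3$ gives another completion, so $|y_2|\le|\sigma^+|+2D$. Hence the completion respects some copy of $\sigma$ on the left of the marked one, and some copy on its right.

Write the completion as $u\sigma z\sigma u'$ using these two copies, and let $\sigma z_0\sigma$ be the corresponding factor of $\sigma^+$. The words $u\sigma$, $\sigma z_0\sigma$ and $\sigma u'$ are valid, so $u\sigma z_0\sigma u'$ is valid too. It is a completion of the same state, whence $|z|\le|z_0|$. Thus nothing was written between the two copies.
\end{proof}

\paragraph{Walls and cells.} Fix a synchronizing word $\sigma$, and put $\kappa=\sigma^+$ and $\omega=\kappa^+$. A \emph{wall} is a rigid occurrence of $\kappa$. By Lemma~\ref{lem:pad}, applied to $\kappa$, every occurrence of $\omega$ contains a wall. The \emph{anchor} of an occurrence of $\kappa$ is its marked $\sigma$. By the same lemma, the anchor is rigid whether or not the occurrence is a wall.

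Take any family of disjoint occurrences of $\kappa$. Their anchors divide the remaining tokens, and the gaps not interior to an anchor, into \emph{cells}. A \emph{filling} of a cell writes words in its gaps and letters on its masks, so that the cell together with its adjacent anchors becomes valid. Since $\sigma$ is synchronizing, a completion that respects all anchors is the same as an arbitrary choice of one filling per cell. Since anchors are rigid,
\begin{equation}\label{eq:product}
\{\text{shortest completions}\}=\prod_{\text{cells }A}\{\text{shortest fillings of }A\}.
\end{equation}
Let $d_A$ be the number of letters added by a shortest filling of $A$, let $m_A$ be the number of masks in $A$, and put $w_A=2d_A+m_A$. Then $w(x)=\sum_Aw_A$. Both $w_A$ and the tightness of an operation in $A$ are unaffected by changes in other cells. Gluing token by token shows that a cell with $\ell$ tokens has
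\begin{equation}\label{eq:cellwork}
w_A\le(2D+1)(\ell+1).
\end{equation}

\begin{applem}[Damage is local]\label{lem:damage}
Take a family of disjoint walls and apply one operation. If it is tight, all of them remain walls. In any case, discard the wall whose interior contains the operation, if there is one, and then discard the nearest remaining wall on each side of the operation. The others remain walls.
\end{applem}
\begin{proof}
A tight operation is not interior to a wall, so the first claim follows from Lemma~\ref{lem:work}. For the second, discard the wall that was hit. The other occurrences of $\kappa$ are intact, so \eqref{eq:product} holds for their cells both before and after the operation. Only one cell changes, and all other cells keep their shortest fillings. The interior of a wall lies in its anchor and its two adjacent cells. Hence every wall not adjacent to the changed cell stays rigid.
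\end{proof}

\subsection{Proof of Proposition~\ref{prop:repair}}
\begin{proof}
Put
\[
\lambda=\frac1{6B(2D+1)},\qquad\gamma=\frac\lambda{350},\qquad c=\frac{\gamma\lambda}9 .
\]
Then $\lambda R\le1$ and $(2D+1)\eta\le\gamma$. Let $x_k$ be the state after $k$ repair steps. Choose one wall in each occurrence of $\omega$ in the fence, and number these walls $1,\dots,J$ from left to right. We maintain a subfamily of \emph{live} walls, initially all of them. The two ends of the state count as anchors $0$ and $J+1$, which are always live.

\emph{Bookkeeping.} Consider a step, and the cells of the walls that are live at its start. The function $g$ vanishes in the interior of a wall, which extends at least $2D+1$ letters beyond its anchor. By Definition~\ref{def:acc}, $\hat g$ vanishes inside anchors, so every proposal lies in a cell. For the same reason, a gap with $g>0$ is more than $D$ away from the gaps of all other cells. Therefore
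\begin{equation}\label{eq:cellerr}
\sum_{i\in A}g[i]=d_A,\qquad\sum_{i\in A}|\hat g[i]-g[i]|\le(2D+1)\eta\,d_A\le\gamma d_A .
\end{equation}

Call a proposal \emph{good} if it is tight and is the only proposal in its cell. Call all other proposals \emph{faults}. We carry out the step by applying the good operations first. By \eqref{eq:product}, each is still tight when applied, so it lowers the work by one and preserves all live walls. We then apply the executed faults one at a time, discarding walls as in Lemma~\ref{lem:damage}. Each raises the work by at most $R$ and discards at most three walls. In every intermediate state, all live walls are indeed walls.

\emph{One cell.} Condition on the past, and let $G_A$ and $F_A$ count the good proposals and the faults in $A$. These pairs are independent across cells. Put $u=\delta w_A$ and suppose $u\le\gamma$. By \eqref{eq:cellerr} and the accuracy of $\hat f$, the number of proposals in $A$ is Poisson with mean at most $u$. Those that are not tight have mean at most $\gamma u$. The tight ones have mean at least $\delta(1-\gamma)(d_A+m_A)\ge(1-\gamma)u/2$. Since $\gamma\le\frac1{10}$,
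\[
\P(G_A=1)\ge e^{-u}(1-\gamma)\frac u2\ge\frac{2u}5,\qquad
\E\big[e^{2F_A}-1\big]\le(e^2-1)\gamma u+\sum_{j\ge2}\frac{(e^2u)^j}{j!}\le70\gamma u .
\]
We have $G_A\in\{0,1\}$, and $G_A=1$ forces $F_A=0$. Using $1-e^{-\lambda}\ge\lambda/2$ and $2F_A\le e^{2F_A}-1$, we obtain
\begin{align}
\E\,e^{-\lambda G_A+2F_A}&\le1-\lambda u/5+70\gamma u=1,\label{eq:mgf}\\
\E[-G_A+RF_A]&\le-2u/5+35R\gamma u\le-u/4.\label{eq:drift}
\end{align}

\emph{Cells stay small.} Let $\tau$ be the first $k$ at which some cell of $x_k$ has $\delta w_A>\gamma$; here we let the process run forever. For $0\le h<h'\le J+1$ that are both live at time $k$, let $w_{hh'}(k)$ be the work between their anchors, and let $F_{hh'}(k)$ count the faults between them so far. Define
\[
\Phi_{hh'}(k)=\exp\big(\lambda w_{hh'}(k)+F_{hh'}(k)\big)
\]
while both are live, and $\Phi_{hh'}(k)=0$ afterwards. While both are live, \eqref{eq:product} shows that operations outside the two anchors do not change $w_{hh'}$, and that operations between them change it exactly as they change $w$. Since $\lambda R\le1$, a step multiplies $\Phi_{hh'}$ by at most $\prod_Ae^{-\lambda G_A+2F_A}$, where $A$ runs over the cells between $h$ and $h'$. By \eqref{eq:mgf}, $\Phi_{hh'}(k\wedge\tau)$ is a nonnegative supermartingale.

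Apply \eqref{eq:cellwork} to the family $\{h,h'\}$. Since $x$ is fenced, this gives $\lambda w_{hh'}(0)\le(h'-h+H)/6$. There are at most $e^{2H}$ pairs. By the maximal inequality, with probability at least $1-e^{-H}$ no stopped $\Phi_{hh'}$ ever exceeds $e^{3H}$ times its initial value. On this event, every pair that is live at a finite time $k\le\tau$ satisfies
\begin{equation}\label{eq:pair}
\lambda w_{hh'}(k)+F_{hh'}(k)\le(h'-h)/6+4H .
\end{equation}

Suppose that $h,h'$ bound a cell $A$ at such a time. All walls between them have been discarded. A fault outside the two anchors cannot discard one of these walls without discarding $h$ or $h'$. Hence
\[
h'-h-1\le3F_{hh'}(k)\le(h'-h)/2+12H,
\]
and so $h'-h\le26H$. Now \eqref{eq:pair} gives $w_A\le9H/\lambda$, and therefore $\delta w_A\le\gamma$. This rules out $k=\tau$. We conclude that $\P(\tau=\infty)\ge1-e^{-H}$.

\emph{The work decays.} Summing \eqref{eq:drift} over cells and iterating gives
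\[
\E\big[w(x_k)\one_{\tau>k}\big]\le(1-\delta/4)^kw(x).
\]
By \eqref{eq:cellwork}, $w(x)\le(2D+1)e^H$, so the right side is at most $e^{-H}$ at $k=T$. Thus $\mathcal E=\{\tau>T,\ w(x_T)=0\}$ has probability at least $1-2e^{-H}$, and $x_T$ is valid on $\mathcal E$. A step from $x_k$ performs at most $\delta w(x_k)$ operations on average. Hence $\E[N\one_{\mathcal E}]\le\sum_k\delta(1-\delta/4)^kw(x)\le4w(x)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fence}}
\begin{proof}
\emph{Length.} By Lemma~\ref{lem:rates} and accuracy, $r_k\hat g[i]\le C\delta$ throughout the growth stage, for a constant $C\ge1$ that depends on $\zeta_*$. By Lemma~\ref{lem:grid}, $\E[|X_{T_1}|+1]\le(n+1)e^{C\delta T_1}\le n^{O(1)}$. We can therefore fix $H'\ge1$, a constant multiple of $\log n$, such that
\[
\P\big(|X_{T_1}|+2>e^{H'}\big)\le n^{-a}/4,\qquad e^{-H'}\le n^{-a}/4 .
\]

\emph{One gap.} In the last $T_0$ growth steps, $r_k\in[\delta/2,\delta]$. If $c$ is small enough, Lemma~\ref{lem:rates} gives $b>0$ such that in these steps every operation is proposed with mean at least $b\delta$, and the total mean at each gap or mask is at most $C\delta$. Call such means \emph{admissible}.

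Consider one initially empty gap, evolving for $T_0\le2/\delta$ steps under admissible means that an adversary chooses adaptively. Let $U$ be the block of tokens that it contains at the end. We prove two bounds that hold for every adversary.

First, $\P(U=\omega)\ge\theta$ for a constant $\theta>0$, provided $\delta\le1/(2|\omega|)$. To see this, choose $2|\omega|$ of the steps. At these steps, alternately append a mask and fill it with the next letter of $\omega$, and let there be no other proposals in the block. This history has probability at least $(b\delta)^{2|\omega|}e^{-2C(|\omega|+2)}$. Different choices of steps give disjoint events, and there are at least $(2|\omega|\delta)^{-2|\omega|}$ choices.

Second, $\E\,e^{\lambda_1(|U|+1)}\le e$ for $\lambda_1=e^{-4C}$. Indeed, if a step changes the number of gaps in the block from $m$ to $m'$, then for $0\le s\le1$,
\[
\E\,e^{sm'}\le\exp\big(m(s+C\delta(e^s-1))\big)\le e^{s(1+2C\delta)m},
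\]
and $(1+2C\delta)^{T_0}\le e^{4C}$.

Put $\varphi(u)=\exp(\lambda_0(|u|+1)-\one_{u=\omega})$. By Jensen's inequality and the two bounds, a small enough constant $\lambda_0\in(0,\lambda_1]$ gives
\[
\E\,\varphi(U)\le e^{\lambda_0/\lambda_1}-(1-e^{-1})\theta\le1 .
\]

\emph{Many gaps.} Define $V_{T_0}=\varphi$, and let $V_j(u)$ be the supremum, over admissible means, of the expectation of $V_{j+1}$ after one step from the block $u$. This is the value function of the adversary, so $V_0(\emptyset)\le1$.

Condition on $X=X_{T_1-T_0}$, and suppose $|X|+2\le e^{H'}$. Let $U_i(j)$ be the block in gap $i$ of $X$ after $j$ further steps. Given the past, a step updates these blocks independently and with admissible means. So for any set $I$ of gaps, $\prod_{i\in I}V_j(U_i(j))$ is a supermartingale. The final blocks $U_i$ therefore satisfy $\E\prod_{i\in I}\varphi(U_i)\le1$. Apply Markov's inequality to each of the at most $e^{2H'}$ intervals $I$. With probability at least $1-e^{-H'}$, all of them satisfy
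\[
\lambda_0\sum_{i\in I}(|U_i|+1)\le\#\{i\in I:U_i=\omega\}+3H'.
\]

Divide $X_{T_1}$ into units, each consisting of a block $U_i$ and the next token of $X$, if there is one. A factor meets an interval of units and contains all but at most two of them entirely. If it contains $j$ of the blocks equal to $\omega$, its length is therefore at most $\lambda_0^{-1}(j+2+3H')$. Since $|X|\le|X_{T_1}|$, the state $X_{T_1}$ is $(\lambda_0^{-1},5H')$-fenced with probability at least $1-n^{-a}/2$. Neither $B=\lambda_0^{-1}$ nor $c$ depends on $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Take $B$ from Proposition~\ref{prop:fence}, and let $\eta_0$ be the smaller of the constants $c$ in the two propositions. Put $H=C_1\log n$. Increasing $H$ preserves the property of being fenced, so we may assume $H\ge1$ and $2e^{-H}\le n^{-a}/2$. For small $\delta_0$ and large $C_0$ both propositions apply, and their failure probabilities sum to at most $n^{-a}$. With $\delta=\delta_0/\log n$ and the least allowed $T_2$, Lemma~\ref{lem:grid} gives $T_1+T_2=O(\log^2n)$.
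\end{proof}

\section{Proof of Theorem~\ref{thm:fidelity}}\label{app:fidelity}

\subsection{Proof preliminaries}
In this appendix $\zeta\in[\zeta_*/2,1)$, and $C$ denotes constants that depend only on the HMM and $\zeta_*$.

\paragraph{Labelled completions.} Label each letter of a completion of $x$ as \emph{missing}, \emph{masked} or \emph{clean}, according to whether it was written in a gap, written on a mask, or already present. Let $Q_\zeta(x)$ be the posterior law of this labelled word. Let $\Wass$ be the $1$-Wasserstein distance for the edit distance on labelled words.

Let $\mathcal K_r$ be the kernel that acts once on each letter, independently: it turns \emph{missing} into \emph{masked} with probability $r$, and \emph{masked} into \emph{clean} with probability $re^{-r}$. This kernel does not increase $\Wass$, since letters matched by an optimal alignment can share their randomness.

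An \emph{ideal step} from $x$ draws a labelled word from $Q_\zeta(x)$, applies $\mathcal K_r$, and returns the state $X'$ described by the new labels. Its \emph{outcome} is the number of new masks in each gap, together with the newly revealed letters. Given an outcome with resulting state $x'$, a completion of $x'$ has probability proportional to $\mu(y)\zeta^{|y|-|x|}(1-r)^{|y|-|x'|}$. This is the posterior at $(1-r)\zeta$. Hence
\begin{equation}\label{eq:ideal}
Q_\zeta(x)\,\mathcal K_r=\E\,Q_{(1-r)\zeta}(X'),
\end{equation}
which is a discrete form of the posterior identities of \citet{kim2025}.

\paragraph{Hidden states.} The stochastic matrix $\Gamma=(1-\zeta)\sum_j\zeta^jM^j$ has positive entries, is continuous in $\zeta$, and tends to $\one\pi$ as $\zeta\to1$. So its entries are at least some $c_0>0$ on our range of $\zeta$. Put $M_\mask=M$ and $m=|x|$. Let $s_i$ and $e_i$ be the hidden states at the start and the end of gap $i$. Their joint posterior is proportional to
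\[
\pi(s_0)\prod_{i=0}^m\Gamma(s_i,e_i)\prod_{i=1}^mM_{x^i}(e_{i-1},s_i).
\]
We use two consequences.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item Given these states, the words in the gaps and the letters on the masks are independent. The length $\ell_i$ of the word in gap $i$ equals $j$ with conditional probability at most $(1-\zeta)\zeta^j/c_0$. So the first two conditional moments of $\ell_i+1$ are at most $C/(1-\zeta)$ and $C/(1-\zeta)^2$.
\item The sequence $(s_i)$ is a Markov chain. Its kernel from $s_i$ is proportional to $(\Gamma M_{x^{i+1}})(s_i,\cdot)$ times a function determined by $x^{i+2},\dots,x^m$. The entries of $\Gamma$ lie in $[c_0,1]$, so all rows of this kernel dominate $c_0^2$ times one probability vector. The same holds for $(e_i)$ read backwards, whose kernels depend only on the tokens to the left.
\end{enumerate}

\begin{applem}[Stability of the posterior]\label{lem:lip}
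If one operation turns $x$ into $x'$, then $\Wass(Q_\zeta(x),Q_\zeta(x'))\le C/(1-\zeta)$.
\end{applem}
\begin{proof}
In each of the two states, sample the hidden states of the one or two gaps at the place of the operation. Given these, the parts to the left and to the right are independent. To the right, $x$ and $x'$ have the same tokens, so after the first of them the two chains $(s_i)$ have the same kernels. By (b), we can couple them to meet with probability at least $c_0^2$ per token, and use identical hidden states from then on. Do the same to the left with the chains $(e_i)$. Beyond the two meeting points, use the same words in the gaps and the same letters on the masks. The expected number of gaps between the meeting points is bounded. By (a), each contributes at most $C/(1-\zeta)$ to the expected edit distance.
\end{proof}

\begin{applem}[One step]\label{lem:onestep}
Let $r=\delta(1-\zeta)$ and $\eta\le1$. An ideal step from $x$ and a vanilla step with an $\eta$-accurate network can be coupled so that their results are connected by a sequence of operations and inverse operations of expected length at most $C(\delta^2+\eta r)(|x|+1)$.
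\end{applem}
\begin{proof}
Let segment $i$ consist of gap $i$ and the token after it, if there is one. Let $N_i$ be the number of operations in this segment. For the ideal step, (a) gives $\E N_i\le C\delta$ and $\E N_i(N_i-1)\le C\delta^2$, even conditionally on the hidden states. For the vanilla step the same bounds hold, because the number of proposals is Poisson with mean at most $C\delta$. In both steps, cancel all operations in segments with $N_i\ge2$. This costs at most $C\delta^2$ per segment in expectation.

Let $\xi_i$ and $\hat\xi_i$ be what remains in segment $i$ in the ideal and the vanilla step. Each is a single operation or nothing. Up to $O(\delta^2)$, the variable $\xi_i$ is an insertion with probability $rg[i]$, and if $x^{i+1}=\mask$ it reveals $v$ with probability $rf[i+1,v]$. The same holds for $\hat\xi_i$ with $\hat g$ and $\hat f$. So the laws of $\xi_i$ and $\hat\xi_i$ are within $C(\delta^2+\eta r)$ in total variation. The $\hat\xi_i$ are independent, and we claim that
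\begin{equation}\label{eq:dep}
\E\,\TV\big(\mathrm{Law}(\xi_i\mid\xi_{<i}),\mathrm{Law}(\xi_i)\big)\le C\delta^2 .
\end{equation}
Given \eqref{eq:dep}, couple $\xi_i$ and $\hat\xi_i$ maximally for $i=0,1,\dots$ in turn. Each disagreement costs at most two operations, and the lemma follows.

To prove \eqref{eq:dep}, note that $\xi_i$ is independent of $\xi_{<i}$ given $s_i$, and is nothing with conditional probability at least $1-C\delta$. The kernel from $s_i$ to $\xi_i$ thus contracts total variation by a factor $C\delta$. Let $\xi'$ be an independent copy of $\xi$. It remains to show that the laws of $(\xi_{<i},s_i)$ and $(\xi'_{<i},s_i)$ are within $C\delta$.

By (b), we can generate $(s_j)$ with independent coins of bias $c_0^2$, so that $s_{j+1}$ is drawn independently of the past when coin $j$ succeeds. We then draw each $\xi_j$, $j<i$, given $(s_j,s_{j+1})$. Let $J$ be the last $j<i$ whose coin succeeds, with $J=0$ if there is none. Given $J$, the vector $\xi_{<J}$ has its unconditional law and is independent of $s_i$. So the two pairs have the same law once the coordinates $J,\dots,i-1$ of $\xi$ and $\xi'$ are replaced by nothing. This replacement changes each pair with probability at most $C\delta\,\E[i-J]\le C\delta/c_0^2$.
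\end{proof}

\subsection{From one step to the output}
\begin{proof}[Proof of Theorem~\ref{thm:fidelity}]
Let $\nu_k=\E\,Q_{\zeta_k}(X_k)$, and let $n_k$ be the mean length under $\nu_k$. Then $\nu_0$ is $p_n$ with all letters missing, and $n_0=n$. By the lower bound on $g$ in Lemma~\ref{lem:rates}, $\E[|X_k|+1]/(1-\zeta_k)\le Cn_k$. Combining \eqref{eq:ideal} with Lemmas~\ref{lem:lip} and~\ref{lem:onestep}, and using $\zeta_{k+1}\le\zeta_k$, we get
\[
\Wass(\nu_{k+1},\nu_k\mathcal K_{r_k})\le\Delta_kn_k,\qquad\Delta_k=C(\delta^2+\eta r_k).
\]
Length is $1$-Lipschitz in edit distance and is preserved by $\mathcal K_r$, so $n_{k+1}\le(1+\Delta_k)n_k$. Put $\nu^*=\nu_0\mathcal K_{r_0}\cdots\mathcal K_{r_{T_1-1}}$. Since the kernels do not increase $\Wass$,
\[
\Wass(\nu_{T_1},\nu^*)\le\sum_k\Delta_kn_k\le\varepsilon_1n,\qquad\varepsilon_1=\exp\Big(\sum_k\Delta_k\Big)-1 .
\]
Let $\bar r=\sum_kr_k$. From $\prod_k(1-r_k)=\zeta_{T_1}/\zeta_0$ and $r_k\le\frac12$ we get $\frac12\log\frac1{2\zeta_*}\le\bar r\le\log\frac2{\zeta_*}$. Together with Lemma~\ref{lem:grid}, this gives $\sum_k\Delta_k\le C(\delta\log n+\eta)$.

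Under $\nu^*$, the underlying word has law $p_n$. A letter that is not yet clean advances its label in step $k$ with probability at least $r_k/2$. Split the steps into two consecutive groups, each of total size at least $(\bar r-1)/2$. A letter then ends up not clean with probability at most $2e^{-(\bar r-1)/4}\le\psi$, where $\psi=3\zeta_*^{1/8}$.

Couple $X=X_{T_1}$, a labelled word $\tilde Y\sim Q_{\zeta_{T_1}}(X)$, and $Y^*\sim\nu^*$, so that $\E\,\ed(\tilde Y,Y^*)\le\varepsilon_1n$. Let $Y$ be $Y^*$ without its labels. Let $V$ count the letters of $\tilde Y$ that are not clean, so that $\E V\le(\psi+\varepsilon_1)n$. The state $X$ arises from $\tilde Y$ by deleting or masking these $V$ letters, and hence $w(X)\le2V$. Run the repair stage from $X$ with fresh randomness, and let $N$ be its number of operations. Then
\[
\ed(\hat Y,Y)\le N+V+\ed(\tilde Y,Y^*).
\]
Let $\mathcal G$ be the event that $X$ is fenced and that the event $\mathcal E$ of Proposition~\ref{prop:repair} occurs. As in the proof of Theorem~\ref{thm:valid}, $\P(\mathcal G)\ge1-n^{-a}$. Proposition~\ref{prop:repair} also gives $\E[N\one_{\mathcal G}]\le8\E V$. Therefore
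\[
\E\big[\ed(\hat Y,Y)\one_{\mathcal G}\big]\le(9\psi+10\varepsilon_1)\,n .
\]
Increase $a$ if necessary, so that $2^{-a}\le\varepsilon/2$. Choose $\zeta_*$ so that $9\psi\le\varepsilon^2/4$. Then decrease $\eta_0$ and $\delta_0$ so that $10\varepsilon_1\le\varepsilon^2/4$. Markov's inequality gives $\P(\ed(\hat Y,Y)>\varepsilon n)\le\varepsilon/2+n^{-a}\le\varepsilon$.
\end{proof}

\section{Details for Section~\ref{sec:mdm}}
\begin{proof}[Proof of Theorem~\ref{thm:mdm}]
(i) Attach to each position an independent coin of bias $\eta$ and an independent uniform letter, both hidden until the position is filled. At that moment, use the letter if the coin succeeds, and otherwise draw from $f$. This realizes the sampler for any selection rule. Take $\lfloor L/k\rfloor$ disjoint windows of length $k$. In each window, independently, all coins succeed and the letters spell the invalid word with probability $(\eta/|\Sigma|)^k$. One such window makes the output invalid.

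(ii) Let $M$ be the transition matrix of the walk. Each row and each column of $M$ has one entry $0$ and two entries $\frac12$. For $h\ge2$, all entries of $M^h$ lie in $[\frac14,\frac12]$. Consider a consistent state with two adjacent masks. The marginal at either mask is proportional to a product of two factors, one for the nearest clean token on each side; the factor is $\frac13$ if there is no such token. On at least one side, no clean token is adjacent. So at most one letter has weight zero, and the other weights lie in $[\frac1{16},\frac14]$. Each of the two marginals therefore gives probability at least $\frac19$ to at least two of the three letters. If both masks are filled in the same step, they receive the same letter with probability at least $\frac1{81}$.

Condition on the steps at which positions are filled, and let $N$ count the pairs $(2j-1,2j)$ that share a step. A valid output requires every intermediate state to be consistent, and draws within a step are independent. So the conditional probability of a valid output is at most $(80/81)^N$. Pairs share a step independently, each with probability at least $1/T$. Averaging gives the bound $(1-\frac1{81T})^{\lfloor L/2\rfloor}$.

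Finally, $p_n$ gives each length probability at most $1/(n+1)$. Summing the two bounds over $L$ proves the last assertion.
\end{proof}

\end{document}
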